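# A Short Convergence Proof for a Smoothing Newton Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof that Jiang's smoothing Newton method for $Ax+B|x|=b$ is well defined, globally convergent and locally quadratically convergent when the smallest singular value of $A$ exceeds the largest singular value of $B$. The proof rests on a two-sided Lipschitz bound and on one estimate of the linearization error, which serves for both the global and the local analysis. It needs no subsequences, generalized Jacobians or theory of semismooth functions.

**Key words:** Absolute value equations; smoothing Newton method; linearization error; global convergence; quadratic convergence.

## 1 Introduction

Let $A,B\in\Re^{n\times n}$ and $b\in\Re^n$. The absolute value equation (AVE) asks for a vector $x\in\Re^n$ with

$$Ax+B|x|=b, \tag{1}$$

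where $|x|=(|x_1|,\ldots,|x_n|)^T$. The problem goes back to Rohn [11] and is surveyed in [5]. Caccetta, Qu and Zhou [3] treated the case $B=-I$ by a smoothing Newton method. For general $B$, Jiang [6] gave a method of the type introduced by Qi, Sun and Zhou [9], and obtained global and local quadratic convergence when $\sigma_{\min}(A)>\sigma_{\max}(B)$. Related methods appear in [7, 12]. Tang and Zhou [13] and Chen, Yu, Han and Ma [4] analyzed other smoothing algorithms under weaker assumptions.

The analyses in [6] and [4] share one plan. Separate arguments show that the line search terminates and that the iterates are bounded. An accumulation point is then shown to be a solution by contradiction, with two cases according to whether the step sizes tend to zero. The local analysis is based on strong semismoothness. In [6] it also uses the limiting Jacobians and a perturbation lemma, and the proof of the rate itself is referred to [9, Theorem 8].

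In this paper, we prove the theorems of [6] directly, for the same algorithm, parameters and assumption. The main point is to bound the error of the linearization at $z$, evaluated at $w$, by a multiple of $\|w-z\|^2$ whose coefficient *does not depend on $z$* and is explicit in $w$. When $w$ is a trial point of the line search, this gives a lower bound on the step size, and hence both termination of the search and global convergence. When $w$ is the solution, it gives quadratic convergence. Existence and uniqueness of the solution are obtained along the way, and no result from the literature is used in the proofs.

Several ingredients are known. The inequality inside the proof of Lemma 1 is that of Massera and Schäffer [8]. At a fixed $w$, that lemma is an explicit form of strong semismoothness, and Theorem 3 applies it in the standard way [9, 10]. The diagonal secant matrices in Lemma 2 are a usual tool for AVE error bounds; see [15]. The lower bound on the smoothing parameter in Eq. 8 is stated in [6] and follows an idea of [9]. Explicit control of the step size is familiar from damped Newton methods [1, Section 9.5.3] and noninterior path-following methods [2]. Our contribution is to draw both parts of the analysis from a single estimate.

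Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values. We put $e^0:=(1,0)\in\Re\times\Re^n$. The set of $n\times n$ diagonal matrices with entries in $[-1,1]$ is denoted by $\mathcal D$.

## 2 Algorithm and Convergence

For $z=(\mu,x)\in\Re\times\Re^n$, let

$$\Phi(z):=\Big(\sqrt{\mu^2+x_1^2},\ldots,\sqrt{\mu^2+x_n^2}\Big)^T,\qquad F(z):=\begin{pmatrix}\mu\\ Ax+B\Phi(z)-b\end{pmatrix}. \tag{2}$$

The zeros of $F$ are exactly the points $(0,x)$ with $x$ a solution of Eq. 1, and $F$ is differentiable wherever $\mu>0$. Let $m(z)$ be the smallest *nonzero* entry of $\Phi(z)$, with $m(z):=1$ if $\Phi(z)=0$. Thus $m(z)>0$ for every $z$, and $m(z)\ge\mu$ when $\mu>0$.

**Lemma 1** *Let $M:=\max\{1,2\sqrt n\|B\|\}$. For every $z=(\mu,x)$ with $\mu>0$ and every $w\in\Re^{n+1}$,*

$$\|F(w)-F(z)-F'(z)(w-z)\|\le\frac{M}{m(w)}\|w-z\|^2. \tag{3}$$

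**Proof.** Write $w=(\lambda,y)$. The vector on the left is $(0,Br)$, where $r:=\Phi(w)-\Phi(z)-\Phi'(z)(w-z)$. Fix $i$ and consider the plane vectors $u:=(\mu,x_i)$, $v:=(\lambda,y_i)$ and $p:=u/\|u\|$. Then

$$r_i=\|v\|-\|u\|-p^T(v-u)=\|v\|-p^Tv\ge0.$$

If $v=0$, then $r_i=0$. Otherwise $\|v\|\ge m(w)$, and

$$2\|v\|\,r_i=\big\|\,\|v\|p-v\,\big\|^2=\big\|(\|v\|-\|u\|)p+(u-v)\big\|^2\le4\|u-v\|^2.$$

Hence $0\le r_i\le2\|w-z\|^2/m(w)$ for every $i$, which gives Eq. 3. □

We now recall the method of [6].

**Algorithm 1** *(Jiang's Smoothing Newton Method)*

**Step 0** Fix $\delta,\sigma\in(0,1)$, a point $z^0=(\mu_0,x^0)$ with $\mu_0>0$, and $\beta>1$ with $\min\{1,\|F(z^0)\|^2\}\le\beta\mu_0$. Put $\theta:=1-1/\beta$ and $k:=0$.

**Step 1** Put $f_k:=\|F(z^k)\|$ and $\nu_k:=\min\{1,f_k^2\}/\beta$. Stop if $f_k=0$.

**Step 2** Find $\Delta z^k=(\Delta\mu_k,\Delta x^k)$ from the linear system

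$$F(z^k)+F'(z^k)\Delta z^k=\nu_ke^0. \tag{4}$$

**Step 3** Take as $\alpha_k$ the largest $\alpha\in\{1,\delta,\delta^2,\ldots\}$ satisfying

$$\|F(z^k+\alpha\Delta z^k)\|\le(1-\sigma\theta\alpha)f_k. \tag{5}$$

**Step 4** Put $z^{k+1}=(\mu_{k+1},x^{k+1}):=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and return to Step 1.

The definition of $\nu_k$ gives

$$\nu_k\le f_k/\beta,\qquad \nu_k\le f_k^2,\qquad f_k^2=\beta\nu_k\max\{1,f_k^2\}. \tag{6}$$

**Assumption 1** $\gamma:=\sigma_{\min}(A)-\sigma_{\max}(B)>0$.

This assumption enters only through the next lemma.

**Lemma 2** *Under Assumption 1, there is a constant $L\ge1$ such that, for all $z,w\in\Re^{n+1}$,*

$$L^{-1}\|z-w\|\le\|F(z)-F(w)\|\le L\|z-w\|. \tag{7}$$

**Proof.** Write $z=(\mu,x)$, $w=(\lambda,y)$ and $\rho:=\|F(z)-F(w)\|$. The function $\sqrt{s^2+t^2}$ is 1-Lipschitz in each variable. Hence $\Phi(z)-\Phi(w)=D(x-y)+g$ for some $D\in\mathcal D$ and some $g$ with $\|g\|\le\sqrt n\,|\mu-\lambda|$. Therefore

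$$F(z)-F(w)=\begin{pmatrix}\mu-\lambda\\ (A+BD)(x-y)+Bg\end{pmatrix},$$

which gives the upper bound. The lower bound follows from $|\mu-\lambda|\le\rho$ and

$$\gamma\|x-y\|\le\|(A+BD)(x-y)\|\le\rho+\|Bg\|\le(1+\sqrt n\|B\|)\rho.\qquad\square$$

**Theorem 1** *Under Assumption 1, the matrix $F'(z)$ is invertible and $\|F'(z)^{-1}\|\le L$ at every $z=(\mu,x)$ with $\mu>0$.*

**Proof.** Put $w=z+th$ in Eq. 7, divide by $t$ and let $t\downarrow0$. This gives $\|h\|\le L\|F'(z)h\|$ for every $h$. □

For global convergence, we apply Lemma 1 at the trial points of the line search.

**Theorem 2** *Under Assumption 1, Algorithm 1 is well defined and generates an infinite sequence $\{z^k\}$ with $\mu_k>0$. Eq. 1 has exactly one solution $x^*$, and the whole sequence converges to $z^*:=(0,x^*)$.*

**Proof.** Let $C:=4\beta ML^2\max\{1,f_0^2\}$, so that $C\ge f_0$. We show by induction that $z^k$ is defined and

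$$0<\nu_k\le\mu_k,\qquad f_k\le f_0. \tag{8}$$

For $k=0$, this follows from Step 0 and $f_0\ge\mu_0>0$.

Assume Eq. 8 for some $k$. Then $f_k\ge\mu_k>0$, so the algorithm does not stop. By Theorem 1 and Eq. 6, the system in Eq. 4 has a unique solution, and $\|\Delta z^k\|\le L(f_k+\nu_k)\le2Lf_k$. Let $\alpha\in(0,1]$ and $w:=z^k+\alpha\Delta z^k$. By Eq. 4,

$$F(z^k)+F'(z^k)(w-z^k)=(1-\alpha)F(z^k)+\alpha\nu_ke^0.$$

The first row says that the first coordinate of $w$ is $(1-\alpha)\mu_k+\alpha\nu_k\ge\nu_k$. Thus $m(w)\ge\nu_k$, and Lemma 1 and Eq. 6 give

$$\|F(w)\|\le(1-\alpha)f_k+\alpha\nu_k+\frac{4ML^2f_k^2}{\nu_k}\,\alpha^2\le(1-\theta\alpha)f_k+C\alpha^2.$$

So Eq. 5 holds whenever $0<\alpha\le a_k:=(1-\sigma)\theta f_k/C$. Since $0<a_k<1$, the interval $(\delta a_k,a_k]$ contains one of $\delta,\delta^2,\ldots$. Hence Step 3 terminates with $\alpha_k>\delta a_k$, and

$$f_{k+1}\le f_k-cf_k^2,\qquad c:=\delta\sigma(1-\sigma)\theta^2/C. \tag{9}$$

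In particular, $f_{k+1}\le f_k\le f_0$ and $\nu_{k+1}\le\nu_k\le\mu_{k+1}$. Also $\nu_{k+1}>0$, because $f_{k+1}\ge\mu_{k+1}>0$. This completes the induction.

By Eq. 9, $f_k$ decreases to a limit $\bar f\ge0$ with $c\bar f^{\,2}\le0$, so $f_k\to0$. By Lemma 2, $\|z^k-z^l\|\le L(f_k+f_l)$. Thus $\{z^k\}$ is a Cauchy sequence, and its limit $z^*$ is a zero of $F$. By Lemma 2 again, $F$ has no other zero. □

For the rate, we apply Lemma 1 at the solution.

**Theorem 3** *Under Assumption 1, the sequence generated by Algorithm 1 has $\alpha_k=1$ for all large $k$, and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2),\qquad \mu_{k+1}=O(\mu_k^2).$$

**Proof.** Let $\hat z^k:=z^k+\Delta z^k$. By Eq. 4 and $F(z^*)=0$,

$$F'(z^k)(\hat z^k-z^*)=\nu_ke^0+\big[F(z^*)-F(z^k)-F'(z^k)(z^*-z^k)\big].$$

Here $\nu_k\le f_k^2\le L^2\|z^k-z^*\|^2$ by Eq. 6 and Lemma 2. Hence Theorem 1 and Lemma 1 give, for every $k$,

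$$\|\hat z^k-z^*\|\le K\|z^k-z^*\|^2,\qquad K:=L\Big(L^2+\frac{M}{m(z^*)}\Big). \tag{10}$$

By Lemma 2, it follows that $\|F(\hat z^k)\|\le KL^3f_k^2$. So $\alpha=1$ satisfies Eq. 5 as soon as $KL^3f_k\le1-\sigma\theta$, which is true for all large $k$. Then $z^{k+1}=\hat z^k$, and Eq. 10 is the first estimate.

For large $k$ we also have $\mu_k=\nu_{k-1}=f_{k-1}^2/\beta$. Therefore $f_k\le KL^3f_{k-1}^2=\beta KL^3\mu_k$, and

$$\mu_{k+1}=\nu_k\le f_k^2\le(\beta KL^3)^2\mu_k^2.\qquad\square$$

## 3 An Example

In this section, we compute one run of Algorithm 1 exactly. It shows that the order two in Theorem 3 cannot be raised.

**Problem:** Let $n=1$, $A=5$, $B=3$ and $b=0$, so that $z^*=0$. Put $d:=(1,-3/4)$ and start from $z^0=\mu_0d$ with $0<\mu_0<1$. Every $\beta>1$ is then admissible.

For $\mu>0$ we have $F(\mu d)=\mu e^0$, and hence $F'(\mu d)d=e^0$. If $z^k=\mu_kd$, the full step therefore leads to $\nu_kd$. It is accepted, because $\nu_k\le f_k/\beta=(1-\theta)f_k$. Thus, for all $k$,

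$$z^k=\mu_kd,\qquad \mu_{k+1}=\frac{\mu_k^2}{\beta},\qquad \|z^{k+1}-z^*\|=\frac{4}{5\beta}\|z^k-z^*\|^2.$$

The example also settles how [6, Theorem 3] should be read. Its conclusions are printed as $\|z^{k+1}-z^k\|=(\|z^k-z^*\|^2)$ and $\mu_{k+1}=\mu_k^2$. Neither holds literally, since here $\|z^{k+1}-z^k\|/\|z^k-z^*\|\to1$ and $\mu_{k+1}<\mu_k^2$. We take them to be misprints for the usual estimates of quadratic convergence, which are those proved in Theorem 3.

## 4 Final Remarks

We have derived the three theorems of [6] from two elementary inequalities, Eq. 3 and Eq. 7. Zero components of $x^*$ need no separate treatment, because the linearization of the Euclidean norm at any nonzero point is exact at the origin.

The proof also works under the weaker assumption that [4] uses for a different algorithm, namely that $A+BD$ is nonsingular for every $D\in\mathcal D$. Indeed, Assumption 1 was needed only for the inequality $\|(A+BD)h\|\ge\gamma\|h\|$ in Lemma 2. Under the weaker assumption, this inequality holds with $\gamma:=\min_{D\in\mathcal D}\sigma_{\min}(A+BD)$, which is positive because $\mathcal D$ is compact. Theorems 1–3 then follow without change. By [14, Theorem 3.2], this weaker assumption is equivalent to the unique solvability of Eq. 1 for every $b$.
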